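\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MB}[1]{\mathrm{MB}(#1)}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Pw}{\tilde P_w}
\newcommand{\Xr}{\mathbf X_{-t}}

\title{Short Proofs for Decoupled Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov boundary (MB) of a variable is a common starting point for learning causal structure.
Guan, Wu and Kuang showed that, once the other variables are reweighted to be independent, the MB can be read off from marginal dependence on the target.
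They also showed that MB queries alone recover the Completed Partially Directed Acyclic Graph (CPDAG).
We give simpler proofs of both theorems at full strength.
The first follows from a single identity, without the auxiliary invariance proposition, the graphoid axioms, or strict positivity.
The second follows by truncating a topological order, which replaces a twelve-case analysis of paths with one paragraph.
Beyond elementary probability, the only result we quote is Meek's theorem on the orientation rules that end the algorithm.
\end{abstract}

\section{Introduction}

Many causal discovery methods first find the MB of each variable and then assemble these local pieces into a graph \citep{GS,PE}.
Both stages usually run on conditional independence tests.
Decoupled Causal Discovery (DCD), introduced by \citet{DCD}, uses reweighting instead.
Its main theorem states that a variable lies in the MB of a target exactly when the two stay dependent after the non-target variables have been made independent.
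A second theorem states that an algorithm called DCD-C turns such MB queries into the true CPDAG.

In this paper, we reprove both results.
Each proof rests on the choice of one set.
For the main theorem, we average over the MB with the tested variable removed, whether or not that variable belongs to it.
For DCD-C, we separate two spouses by deleting everything that follows both of them in a topological order.

Our contributions are the following:
\begin{itemize}[topsep=2pt]
\item We prove both directions of MB identifiability by one calculation (Theorem~\ref{the:MB}). Uniqueness of the MB, previously a preliminary lemma, becomes a consequence.
\item We prove the soundness and completeness of DCD-C from one short proposition (Theorem~\ref{the:AG}). The proposition includes the classical description of the MB in a directed acyclic graph (DAG), so that description need not be quoted.
\end{itemize}

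\section{Related Work}

The probabilistic ingredients come from importance weighting.
Weights that involve only the covariates preserve the conditional law of the response, which is the basis of covariate shift correction \citep{Shi}.
Weights that also make one covariate independent of the others turn a marginal association into an adjusted one, as in inverse probability weighting \citep{RHB}.
\citet{Thams} use this to reduce conditional to unconditional independence testing, and \citet{Xu} use independence-inducing weights to select the variables that affect a conditional mean.
Our identity~\eqref{eq:avg} is this familiar adjustment formula.
The closest argument is the necessity half of the proof of \citet{DCD}, which reaches the formula for members of the MB through an invariance proposition.
We derive it directly and for every variable, so that it settles both directions.

The graphical ingredients are also classical.
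\citet{Pearl} described the MB by parents, children and spouses, and \citet{LDLL} reduced d-separation to ancestral sets.
A non-adjacent spouse can be separated from the target inside the target's MB (\citealp{GS}; see also \citealp{PE,XG}).
\citet{CP} characterize MBs relative to arbitrary subsets, and \citet{MARVEL} learn graphs by deleting removable variables, of which sinks are the basic example.
Our Proposition~\ref{pro:prefix} could be assembled from sink deletion, Pearl's description and Proposition~1 of \citet{CP}, and we do not claim it as a new fact.
What we add is the observation that it has a direct proof barely longer than that of Pearl's description alone, and that DCD-C needs nothing more.

\section{Decoupled Causal Discovery Revisited}

We treat MB identification in Section~\ref{subsec:mb} and graph construction in Section~\ref{subsec:global}.
The definitions are those of \citet{DCD}, and the two theorems keep their original numbers.
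All sets of variables are finite and are identified with the corresponding random vectors.
Variables take values in standard Borel spaces, which covers discrete, continuous and mixed data.

\subsection{Identifiability of MB via One Identity}\label{subsec:mb}

Let $\mathcal O$ be a set of variables with law $P$. Fix a target $X_t\in\mathcal O$ and write $\Xr=\mathcal O\setminus\{X_t\}$.

\begin{definition}[Blanket and Boundary]\label{def:mb}
A set $\mathbf S\subseteq\Xr$ is a \textbf{blanket} of $X_t$ relative to $\mathcal O$ if $X_t\ind(\Xr\setminus\mathbf S)\mid\mathbf S$.
A \textbf{Markov boundary} $\MB{X_t\mid\mathcal O}$ is a blanket none of whose proper subsets is a blanket.
\end{definition}

By the definition of conditional independence, $\mathbf S$ is a blanket exactly when $P(X_t\mid\Xr)$ is a function of $\mathbf S$ alone, in which case it equals $P(X_t\mid\mathbf S)$.
Such statements are understood up to null sets.
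In particular, an expression \emph{depends on} a variable if it is not almost surely equal to a function of its other arguments.

\begin{definition}[Decoupling Weight]\label{def:w}
A measurable function $w(\Xr)>0$ with $\mathbb E_P[w]=1$ defines a law $\Pw$ by $d\Pw=w\,dP$.
It is a \textbf{decoupling weight} if the variables in $\Xr$ are mutually independent under $\Pw$.
\end{definition}

Since $w>0$, the laws $P$ and $\Pw$ have the same null sets.
The next hypothesis is Assumption~2 of \citet{DCD}.

\begin{assumption}[Weighting Faithfulness]\label{ass:wf}
For all $X_e\in\Xr$ and $\mathbf C\subseteq\Xr\setminus\{X_e\}$, the average $\mathbb E_{\Pw(\mathbf C)}[P(X_t\mid X_e,\mathbf C)]$ depends on $X_e$ whenever $P(X_t\mid X_e,\mathbf C)$ does.
\end{assumption}

We can now state the main theorem, which is proved in Appendix~\ref{app:mb}.

\begin{theorem}[MB Identifiability]\label{the:MB}
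Let $w$ be any decoupling weight satisfying Assumption~\ref{ass:wf}.
Then the MB of $X_t$ relative to $\mathcal O$ is unique, and for every $X_i\in\Xr$,
\[
X_i\in\MB{X_t\mid\mathcal O}\iff X_i\text{ and }X_t\text{ are dependent under }\Pw .
\]
\end{theorem}

\begin{remark}
The original statement also assumes that $P$ is strictly positive.
Part of that assumption is implicit here, because a decoupling weight exists only if the law of $\Xr$ has the same null sets as a product measure.
No positivity is required of $P(X_t\mid\Xr)$, however, and the target may be a deterministic function of the other variables.
\end{remark}

\subsection{Global Graph Construction via Truncation}\label{subsec:global}

Let $\mathcal G$ be a DAG on $\mathcal V=\{X_1,\dots,X_d\}$.
A path has distinct vertices and may traverse edges in either direction.
An interior vertex is a \emph{collider} if both of its edges on the path point into it.
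A set $\mathbf S$ \emph{blocks} the path if it contains an interior non-collider, or if it contains neither some collider nor any descendant of that collider.
It \emph{d-separates} two sets if it blocks every path between them.
A \emph{v-structure} is a path $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent.

\begin{assumption}[Markov Property and Faithfulness]\label{ass:f}
For disjoint $\mathbf U,\mathbf W,\mathbf S\subseteq\mathcal V$, we have $\mathbf U\ind\mathbf W\mid\mathbf S$ under $P$ if and only if $\mathbf S$ d-separates $\mathbf U$ and $\mathbf W$ in $\mathcal G$.
\end{assumption}

This is Assumption~5 of \citet{DCD}.
Their other two graphical hypotheses, causal sufficiency and the local Markov condition, are not needed separately.
Algorithm~\ref{alg} restates their procedure.

\begin{algorithm}[ht]
\caption{DCD-C \citep{DCD}}\label{alg}
\begin{enumerate}[topsep=4pt,itemsep=1pt]
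\item For each $X_t$, query $\mathcal M_t=\MB{X_t\mid\mathcal V}$.
For each nonempty $\mathcal Z\subsetneq\mathcal M_t$, query $\MB{X_t\mid(\mathcal M_t\cup\{X_t\})\setminus\mathcal Z}$.
Whenever $Y\in\mathcal M_t\setminus\mathcal Z$ is missing from the answer, say that $\mathcal Z$ \emph{drops} $Y$ at $X_t$, and record $(X_t,Z,Y)$ for all $Z\in\mathcal Z$.
\item Join each $X_t$ by an undirected edge to every member of $\mathcal M_t$ that is never dropped at $X_t$.
\item For each recorded $(X,Z,Y)$ such that $Z$ is joined to both $X$ and $Y$, and $X$ is not joined to $Y$, orient $X\to Z\leftarrow Y$.
\item Apply Meek's rules until none applies.
\end{enumerate}
\end{algorithm}

For the analysis only, number the variables so that every edge points from a lower to a higher index, and put $\mathcal V_k=\{X_1,\dots,X_k\}$.
For $t\le k$, let $\mathbf B_{t,k}$ consist of the parents of $X_t$, the children of $X_t$ in $\mathcal V_k$, and the other parents of those children.
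Thus $\mathbf B_{t,k}\subseteq\mathbf B_{t,d}\cap\mathcal V_k$.

\begin{proposition}[MB under Truncation]\label{pro:prefix}
Under Assumption~\ref{ass:f}, if $\mathbf B_{t,k}\cup\{X_t\}\subseteq\mathcal O\subseteq\mathcal V_k$, then $\mathbf B_{t,k}$ is the unique MB of $X_t$ relative to $\mathcal O$.
\end{proposition}

The common children of two variables come after both of them.
Truncating at the later of two non-adjacent spouses therefore removes each from the MB of the other.
For example, take $X_1\to X_2\to X_3\to X_4$ with the extra edge $X_1\to X_4$.
Then $\mathbf B_{1,4}=\{X_2,X_3,X_4\}$ and $\mathbf B_{1,3}=\{X_2\}$, so $\{X_4\}$ drops $X_3$ at $X_1$.
This observation gives the second theorem. Appendix~\ref{app:ag} proves it together with the proposition.

\begin{theorem}[Soundness and Completeness of DCD-C]\label{the:AG}
If Assumption~\ref{ass:f} holds and all MB queries are answered correctly, then the output of Algorithm~\ref{alg} is the CPDAG of $\mathcal G$.
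\end{theorem}

\section{Discussion}

The original treatment of Theorem~\ref{the:MB} derives uniqueness from four graphoid axioms, proves an invariance proposition, and then carries out a separate integration for each direction.
Here one identity does all of this work.
The original proof of Theorem~\ref{the:AG} quotes the description of the MB in a DAG and adds five lemmas and a corollary.
It deletes the common children of two spouses together with their descendants, and must then track whether the first vertices of a path were deleted, which leads to twelve cases.
With truncation, every path that leaves $\mathcal V_k$ is blocked for the same reason.

Together, the two theorems show that DCD recovers the CPDAG at the population level, provided each query uses a decoupling weight satisfying Assumption~\ref{ass:wf}.
We have not revisited the genericity of that assumption or the estimation of weights from finite samples. Neither enters the proofs.

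\appendix
\section{Proofs}

\subsection{MB Identifiability}\label{app:mb}

\begin{proof}[Proof of Theorem~\ref{the:MB}]
Let $\mathbf M$ be any MB; one exists because $\Xr$ is a finite blanket.
Fix $X_i\in\Xr$ and put $\mathbf C=\mathbf M\setminus\{X_i\}$.
Since $\mathbf M\subseteq\{X_i\}\cup\mathbf C$, we have $P(X_t\mid\Xr)=P(X_t\mid X_i,\mathbf C)$.
Hence, for measurable sets $A$ and $D$,
\begin{align*}
\Pw(X_t\in A,\ X_i\in D)
&\overset{\text{(a)}}{=}\mathbb E_P\bigl[w\,\mathbf 1_D(X_i)\,P(X_t\in A\mid X_i,\mathbf C)\bigr]\\
&\overset{\text{(b)}}{=}\int_D\int P(X_t\in A\mid x_i,\mathbf c)\,\Pw(d\mathbf c)\,\Pw(dx_i).
\end{align*}
Step (a) conditions on $\Xr$, which determines $w$ and $X_i$.
Step (b) uses $w\,dP=d\Pw$ and the independence of $X_i$ and $\mathbf C$ under $\Pw$.
In other words,
\begin{equation}\label{eq:avg}
\Pw(X_t\mid X_i)=\mathbb E_{\Pw(\mathbf C)}\bigl[P(X_t\mid X_i,\mathbf C)\bigr].
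\end{equation}

If $X_i\notin\mathbf M$, then $\mathbf C=\mathbf M$ is a blanket, so the integrand in~\eqref{eq:avg} is free of $X_i$, and so is its average.
If $X_i\in\mathbf M$, then $\mathbf C\subsetneq\mathbf M$ is not a blanket, so the integrand depends on $X_i$, and by Assumption~\ref{ass:wf} so does its average.
Thus $\mathbf M$ is the set of variables dependent on $X_t$ under $\Pw$.
As $\mathbf M$ was an arbitrary MB, this also proves uniqueness.
\end{proof}

\subsection{Soundness and Completeness of DCD-C}\label{app:ag}

Let $\mathbf N$ be a blanket of $X_t$ relative to $\mathcal O\subseteq\mathcal V$, and let $Y\in\mathcal O\setminus(\mathbf N\cup\{X_t\})$.
By Assumption~\ref{ass:f}, $\mathbf N$ blocks every path from $X_t$ to $Y$ in $\mathcal G$.
For paths with one or two edges, this gives
\begin{equation}\label{eq:short}
\begin{gathered}
\text{$X_t$ and $Y$ are non-adjacent, and}\\
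\text{their common children are exactly their common neighbors outside $\mathbf N$.}
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:prefix}]
Write $\mathbf B=\mathbf B_{t,k}$, and recall that $\mathbf B\subseteq\mathcal O$.
By the first line of~\eqref{eq:short}, every blanket relative to $\mathcal O$ contains the parents of $X_t$ and its children in $\mathcal V_k$.
By the second line, it then contains the other parents of those children.
So every blanket contains $\mathbf B$, and it remains to show that $\mathbf B$ is a blanket.

By Assumption~\ref{ass:f}, it suffices that $\mathbf B$ blocks each path from $X_t$ to a vertex $Y\in\mathcal O\setminus(\mathbf B\cup\{X_t\})$.
If the path leaves $\mathcal V_k$, then its highest-numbered vertex is a collider.
That vertex and its descendants lie outside $\mathcal V_k\supseteq\mathbf B$, so the path is blocked.
If the path stays in $\mathcal V_k$, let $U$ be its third vertex when it begins $X_t\to\cdot\leftarrow\cdot$, and its second vertex otherwise.
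Then $U\in\mathbf B$, so $U\ne Y$, and by its choice $U$ is not a collider.
Again the path is blocked.
\end{proof}

For step~4 of the algorithm we use the theorem of \citet{Meek}, as the original proof does:
\emph{if the skeleton of a DAG is given with exactly the edges of its v-structures oriented, then exhaustive application of Meek's rules yields its CPDAG.}

\begin{proof}[Proof of Theorem~\ref{the:AG}]
Proposition~\ref{pro:prefix} with $k=d$ gives $\mathcal M_t=\mathbf B_{t,d}$.
Thus $\mathcal M_t$ consists of the neighbors of $X_t$ and the non-neighbors that share a child with it.

\smallskip\noindent\textit{\textbf{Soundness.}}
Suppose $\mathcal Z$ drops $Y$ at $X_t$.
Apply~\eqref{eq:short} to the answer $\mathbf N$ of that query, which is disjoint from $\mathcal Z$.
It shows that $Y$ is not adjacent to $X_t$, and that every $Z\in\mathcal Z$ adjacent to both forms a v-structure $X_t\to Z\leftarrow Y$.

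\smallskip\noindent\textit{\textbf{Completeness.}}
Suppose $X_s$ is a non-neighbor sharing a child with $X_t$.
Put $k=\max(s,t)$ and $\mathcal Z=\mathcal M_t\setminus\mathcal V_k$.
This set contains every common child of $X_s$ and $X_t$, and it omits $X_s\in\mathcal M_t$.
It is therefore a nonempty proper subset of $\mathcal M_t$, and step~1 examines it.
The corresponding query is over $(\mathcal M_t\cup\{X_t\})\cap\mathcal V_k$, which contains $\mathbf B_{t,k}\cup\{X_t\}$.
By Proposition~\ref{pro:prefix}, the answer is $\mathbf B_{t,k}$.
It omits $X_s$, because $X_s$ is not a neighbor and no common child lies in $\mathcal V_k$.
Hence $\mathcal Z$ drops $X_s$, and $(X_t,Z,X_s)$ is recorded for every common child $Z$.

\smallskip
By the two parts, the members of $\mathcal M_t$ never dropped at $X_t$ are exactly its neighbors, so step~2 builds the skeleton of $\mathcal G$.
Step~3 then orients only v-structures, by soundness, and orients all of them, by completeness.
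Meek's theorem finishes the proof.
\end{proof}

\end{document}
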